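# Generic Identifiability of Affine Parameter-Varying Systems from One Time-Periodic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the impulse response of one linear time-periodic (LTP) system determines the affine linear parameter-varying (LPV) model that generated it. The order $n$ and the number $m$ of scheduling variables are known, all coefficient matrices are free, and the results hold outside a set of measure zero. For unmeasured scheduling, a sharp threshold is proved in discrete time. With $n_u$ inputs, $n_y$ outputs and a sufficiently long period, almost every pair of a model and a scheduling sequence is determined if and only if $m<n(n_u+n_y)$. The only remaining ambiguities are a constant similarity and an affine change of the scheduling variables. The required period is found within a factor of four. For measured scheduling in continuous time, a bounded signal determines almost every model of any order if and only if its components and the constant function are linearly independent. In discrete time, it suffices that the measured signal takes $O(mn)$ values in general position, in any order.

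**Index Terms:** Identifiability, time-varying systems, linear parameter-varying systems.

## I. Introduction

A linear time-periodic (LTP) model often describes a richer system along one periodic motion, for instance a linear parameter-varying (LPV) system under periodic scheduling. This is a main motivation given by Yin, Iannelli and Smith [1] for their subspace method. Like its predecessors [2], that method returns the state-space matrices only up to a periodic change of basis. Such a change is harmless for the LTP model, but it hides how the matrices depend on the scheduling variables. This paper asks whether that dependence can still be recovered, and whether the scheduling variables need to be measured at all.

Minimal affine LPV models are unique up to a constant similarity when the response to *all* scheduling signals is known [3]. For switched systems, Petreczky and Bako [4] construct single identifying experiments, which contain every mode sequence of length up to about $2n$. The closest work is that of Felici, van Wingerden and Verhaegen [5], who align the bases of an LTP model by using a measured periodic scheduling sequence. They impose rank conditions on matrices of products of scheduling values, whose size grows exponentially with the window length. Continuous-time estimators are developed in [6]. For generic bilinear systems, Sontag, Wang and Megretski [7] show that constant inputs do not suffice and that a family of pulses does. For unmeasured scheduling, identifiability has been studied for finitely many modes under dwell-time or Markov assumptions [8], [9].

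In applications the scheduling signal can seldom be designed. On a rotor it is essentially a sinusoid, and sometimes the cause of the periodicity is not known. The key idea here is to assume that a second model exists on a set of positive measure, and to differentiate the change of basis between the two models. This reduces global uniqueness to rank conditions that need only be checked on one example. Tangent spaces are compared in a similar spirit in rigidity theory [10] and in tensor decomposition [11].

The paper has two main results, both for affine models of known dimensions with unstructured coefficients. Theorem 1 treats measured scheduling. In continuous time it gives a necessary and sufficient condition for almost every model to be identifiable, and this condition does not depend on the order. In discrete time it gives a sufficient condition on the set of scheduling values alone. Theorem 2 treats unmeasured scheduling in discrete time. For long enough periods, a generic LTP model of this type reveals its own scheduling signal exactly when $m<n(n_u+n_y)$. In both theorems the periodic similarity left open in [1] reduces to a constant one. A consistent estimator and examples follow.

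## II. Problem Statement

Consider the discrete-time system
$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. Put
$$k=n_u+n_y,\qquad d=n^2+nk,\qquad \nu=\lceil n/\max(n_u,n_y)\rceil .$$
The triples $(A,B,C)$ form a vector space $\mathbb M$ of dimension $d$. The realization $M(t)=(A(t),B(t),C(t))$ is generated by an affine LPV model,
$$M(t)=M_0+\sum_{i=1}^m p_i(t)M_i,\qquad \theta=(M_0,\dots,M_m)\in\Theta=\mathbb M^{m+1},\tag{2}$$
with $m\ge1$ and $M_i=(A_i,B_i,C_i)$. The scheduling signal $p$ has period $P\ge2$, and time indices are read modulo $P$. The *response* is the periodic impulse response
$$g^t_r=C(t)A(t-1)\cdots A(t-r+1)B(t-r),\qquad r\ge1.$$

In continuous time, $x(t+1)$ is replaced by $\dot x(t)$, and $p$ is bounded and measurable on an interval $[0,T]$. This interval may be a period or any part of one. The response is $C(t)\Phi(t)\Phi(s)^{-1}B(s)$ for almost all $s<t$, where $\dot\Phi=A\Phi$ and $\Phi(0)=I$.

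**Given:** the exact response along one scheduling signal, with or without that signal.

**Assumptions:** 1) $n$, $m$ and, in discrete time, $P$ are known; 2) $\theta$ ranges over all of $\Theta$. Stability is not required.

**Objective:** decide when the following properties hold.

- The model $\theta$ is *identifiable from $p$* if every $\theta'\in\Theta$ with the same response under $p$ satisfies $M_i'=(ZA_iZ^{-1},ZB_i,C_iZ^{-1})$ for all $i$ and one constant $Z$.
- The pair $(\theta,p)$ is *blindly identifiable* if every pair $(\theta',p')$ with the same response satisfies $M'(t)=(ZA(t)Z^{-1},ZB(t),C(t)Z^{-1})$ for all $t$ and one constant $Z$.

The competitor need not be generic or close to the true model. Suppose the values $M(t)$ span an affine subspace of dimension $m$. In the second definition, $p$ and $p'$ are then affine coordinates on the same subspace. So $p'$ is an invertible affine image of $p$, and $\theta'$ is similar to $\theta$ after this change of variables.

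"Almost every" refers to Lebesgue measure. The following standard facts are used.

- A full-rank condition that depends analytically or rationally on the parameters holds almost everywhere if it holds at one point.
- Sets defined by polynomial conditions and quantifiers are semialgebraic. They are finite unions of smooth manifolds, and they have interior points if they have positive measure [13].
- The zero set of a real-analytic function is a countable union of smooth manifolds [14].

Two discrete-time responses agree if they agree for $r\le2nP$. This follows from the Cayley–Hamilton theorem for the monodromy matrix of the difference system. Both notions of identifiability are therefore semialgebraic in discrete time.

## III. Time-Varying Changes of Basis

Matrix functions $X$ and $Y$ are always $P$-periodic in discrete time and Lipschitz in continuous time. Write $X^+(t)=X(t+1)$ in discrete time and $X^+=X$ in continuous time. For $X$ invertible at all times, $M=X\cdot M'$ means
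$$B=X^+B',\qquad C'=CX,\qquad AX=\begin{cases}X^+A'&\text{(discrete)},\\ XA'+\dot X&\text{(continuous)}.\end{cases}\tag{3}$$
Such a change of basis preserves the response. Its infinitesimal form is
$$Y\diamond M=(\nabla Y,\;Y^+B,\;-CY),\qquad \nabla Y=\begin{cases}Y^+A-AY&\text{(discrete)},\\ \dot Y+YA-AY&\text{(continuous)}.\end{cases}$$
Differentiating (3) with respect to a parameter gives
$$\delta M=Y\diamond M+\big(X^+\delta A'X^{-1},\;X^+\delta B',\;\delta C'X^{-1}\big),\qquad Y=\delta X\,X^{-1}.\tag{4}$$

The first lemma is the usual uniqueness of minimal realizations.

**Lemma 1.** *Fix $p$. For almost every $\theta$, every realization $M'$ of order $n$ with the same response satisfies $M=X\cdot M'$ for exactly one $X$. Here $M'$ is $P$-periodic in discrete time, and bounded and measurable in continuous time.*

*Proof.* In discrete time, let $\mathcal O(t)$ and $\mathcal C(t)$ be the $n$-step observability and reachability matrices. They have rank $n$ when $M_0$ is minimal and $M_1=\dots=M_m=0$, and hence for almost every $\theta$. Equal responses give $\mathcal O\mathcal C=\mathcal O'\mathcal C'$. So there is a unique invertible $X$ with $\mathcal O'=\mathcal OX$ and $\mathcal C=X\mathcal C'$. The first blocks of these identities, together with $\mathcal O^+A\mathcal C=\mathcal O'^+A'\mathcal C'$, give (3).

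In continuous time, the same example shows that, for almost every $\theta$, the Gramians of $C\Phi$ and $\Phi^{-1}B$ are nonsingular on every subinterval with rational endpoints. The response restricted to $s<\tau<t$ then has rank $n$. Hence there is a unique invertible $Z_\tau$ with
$$C'\Phi'=C\Phi Z_\tau\ \text{ on }(\tau,T),\qquad \Phi^{-1}B=Z_\tau\Phi'^{-1}B'\ \text{ on }(0,\tau).$$
Comparing two values of $\tau$ shows that $Z_\tau=Z$ does not depend on $\tau$. Then $X=\Phi Z\Phi'^{-1}$ is the unique solution of (3). ∎

For $m<d$ and $P>m+1$, let $\mathcal M$ be the set of $P$-periodic realizations whose values span an affine subspace of dimension exactly $m$. This says that the $d\times(P-1)$ matrix of differences $M(t)-M(0)$ has rank $m$. So $\mathcal M$ is a manifold with
$$\dim\mathcal M=d+m(d+P-1-m).\tag{5}$$
The realizations with a smaller span form a set of smaller dimension. The map $(\theta,p)\mapsto M$ is a submersion onto $\mathcal M$ on an open set of full measure.

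**Lemma 2.** *In discrete time, the following hold.*

1. *If the models identifiable from $p$ have positive measure, then $P\ge m(n/k+1)+1$.*
2. *If the blindly identifiable pairs have positive measure, then $m<nk$ and $(P-m-1)(nk-m)\ge mn^2$.*

*Proof.* In part 1, there is an open set $\Omega$ of identifiable models that satisfy Lemma 1. Consider the map $(X,\theta)\mapsto X\cdot M$ on $\{X:X(0)=I\}\times\Omega$. If two points have the same image, their models are related by a constant $Z$. Uniqueness in Lemma 1 gives $X_1Z=X_2$, so $Z=I$. The map is thus continuous and injective, which forces
$$(P-1)n^2+(m+1)d\le Pd.$$
This is the stated inequality.

In part 2, suppose first that $m\ge d$ or $P\le m+1$. Then every periodic realization has the form (2), including $X\cdot M$ for nonconstant $X$. So no pair satisfying Lemma 1 is blindly identifiable. Otherwise, the argument of part 1 applies to an open subset of $\mathcal M$ and gives $(P-1)n^2+\dim\mathcal M\le Pd$. By (5), this is the stated inequality, and it implies $m<nk$. ∎

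## IV. Identifiability with Measured Scheduling

Let $V=\operatorname{span}\{1,p_1,\dots,p_m\}$, with functions identified almost everywhere in continuous time. In the two lemmas of this section, $\dim V=m+1$. For a matrix function, $F\in V$ means that all its entries lie in $V$.

### A. From one rank condition to global uniqueness

Call $\theta$ *rigid* if
$$\nabla Y\in V\ \text{ and }\ CY\in V\quad\Longrightarrow\quad Y\text{ is constant}.\tag{6}$$
Constant matrices always satisfy the two conditions on the left. Rigidity does not involve $B$, so $B$ is free to be varied in the next proof.

**Lemma 3.** *If one $\theta$ is rigid, then almost every $\theta$ is identifiable from $p$.*

*Proof.* In (6) one may assume $Y(0)=0$. In discrete time, rigidity is then injectivity of a linear map that depends polynomially on $\theta$. In continuous time, $Y$ is determined by $\nabla Y\in V$, and rigidity is injectivity of $\nabla Y\mapsto CY \bmod V$. The Gram determinant of this map in $L^2$ is analytic in $\theta$. In both cases the rigid models form an open set of full measure.

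Define
$$\mathcal Z=\{(\theta,\theta',X):\ \theta\text{ rigid},\ M=X\cdot M',\ X(0)=I,\ X\not\equiv I\}.$$
Suppose $\theta$ is rigid, satisfies Lemma 1 and is not identifiable. After a constant similarity is applied to its competitor, $\theta$ is the first component of a point of $\mathcal Z$.

In discrete time $\mathcal Z$ is semialgebraic. In continuous time $X=\Phi\Phi'^{-1}$ is an analytic function of $(\theta,\theta')$. There $\mathcal Z$ is identified with a relatively open part of the zero set of
$$\int_0^T\|B-XB'\|_F^2+\|C'-CX\|_F^2\,dt.$$
In both cases $\mathcal Z$ is a countable union of manifolds. It suffices to show that each has dimension less than $\dim\Theta$.

Take a tangent vector to one of them with $\delta A'=0$ and $\delta C'=0$. By (4), $\nabla Y=\delta A\in V$ and $CY=-\delta C\in V$. Rigidity and $Y(0)=0$ give $Y=0$. Therefore
$$\delta X=0,\qquad \delta M=(0,\;X^+\delta B',\;0).\tag{7}$$
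In particular, the projection of the tangent space to $\delta\theta'$ is injective.

If the dimension were at least $\dim\Theta$, this projection would be onto. Then (7) would give $X^+\delta B'\in V$ for every $\delta B'\in V$. So multiplication by any entry of $X^+$ would map $V$ into $V$. By (3),
$$\nabla X=X^+(A-A')\in V,\qquad CX=C'\in V.$$
Rigidity, applied now to $X$ itself, gives $X\equiv I$. This contradicts the definition of $\mathcal Z$. ∎

### B. Construction of a rigid model

Points of $\mathbb R^m$ are in *general position* if any $m+1$ of them are affinely independent.

**Lemma 4.** *Let $U$ be a finite-dimensional space of scalar signals that contains the constants. In continuous time, assume that its elements are continuous. In discrete time, assume that the values of $p$ include $\dim U+m$ points in general position. Then there is $\alpha\in V$ such that*
$$\xi\in U\ \text{ and }\ \alpha\xi\in V\quad\Longrightarrow\quad \xi\text{ is constant}.\tag{8}$$
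*In discrete time, $\alpha$ can be chosen to have no zeros.*

*Proof.* In continuous time, put $q=(1,p)$ and $U_0=\{\xi\in U:\xi(0)=0\}$. Suppose (8) fails for $\alpha=\lambda^\top q$ for every $\lambda\in\mathbb R^{m+1}$. The map $\xi\mapsto(\lambda^\top q)\xi \bmod V$ on $U_0$ is linear in $\lambda$ and never injective. By Cramer's rule, it has a nonzero kernel element $\xi_\lambda$ that is polynomial in $\lambda$. So there is a polynomial vector $v(\lambda)$ with
$$\big(\lambda^\top q(t)\big)\,\xi_\lambda(t)=v(\lambda)^\top q(t)\tag{9}$$
as polynomials in $\lambda$, for almost every $t$.

Let $\mathcal Q$ be the set of points $[w]$ of complex projective $m$-space for which $\lambda^\top w$ divides $v(\lambda)^\top w$. Divisibility is the solvability of a linear system for the quotient. Its matrix and right-hand side are linear in $w$, and the matrix has full column rank for every $w\ne0$. Hence $\mathcal Q$ is a projective variety, and the coefficients of the quotient are regular functions on it.

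A regular function on an irreducible projective variety is constant [15]. So the quotient takes finitely many values on $\mathcal Q$. By (9), the polynomial $\xi_\lambda(t)$ lies in a fixed finite set for almost every $t$. It is continuous in $t$ and vanishes at $t=0$, so it vanishes identically. This is a contradiction.

In discrete time, choose a set $\mathcal T$ of $\dim U+m$ instants whose values are in general position. First restrict all signals to $\mathcal T$. Select $\dim U$ of these instants at which the values determine an element of $U|_{\mathcal T}$. Let $\alpha_0\in V$ be nonzero and vanish at the other $m$ instants.

By general position, $\alpha_0$ has no further zero in $\mathcal T$, and every element of $V$ with these $m$ zeros is a multiple of $\alpha_0$. If $\alpha_0\xi\in V|_{\mathcal T}$, then $\alpha_0\xi=c\alpha_0$. So $\xi=c$ at the selected instants, and hence on $\mathcal T$. Thus (8) holds on $\mathcal T$.

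This is an injectivity condition, so it persists for $\alpha=\alpha_0+\varepsilon$ with small $\varepsilon\neq0$. Such an $\alpha$ has no zeros. Now suppose $\alpha\xi=v\in V$ on the whole period. Then $v-c\alpha$ vanishes on $\mathcal T$ for some $c$, and therefore everywhere. Hence $\xi=c$. ∎

**Theorem 1.** *Let $n,m,n_u,n_y\ge1$, and let $p$ be measured.*

1. *In continuous time, almost every $\theta$ is identifiable from $p$ if and only if $1,p_1,\dots,p_m$ are linearly independent on $[0,T]$.*
2. *In discrete time, almost every $\theta$ is identifiable from $p$ if the values of $p$ include $m(\nu+1)+1$ points in general position. Almost no $\theta$ is identifiable if $P<m(n/k+1)+1$.*

*Proof.* The last statement is Lemma 2. If the functions in part 1 are dependent, some $\theta'\ne\theta$ gives the same $M$. By uniqueness in Lemma 1, $\theta'$ is then not similar to $\theta$, for almost every $\theta$.

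For sufficiency, note that transposition and time reversal exchange inputs and outputs and preserve the hypotheses. So assume $n_y\ge n_u$. By Lemma 3, it is enough to construct one rigid model.

Take $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_j\in V$. Divide the states into at most $n_y$ groups of size at most $\nu$. Assign to each group $\mathcal G$ one output $\sum_{j\in\mathcal G}c_jx_j$ with $c_j\in V$, and set unused outputs to zero.

The conditions in (6) split into one system for each column $l$ of $Y$ and each group $\mathcal G$. As in Lemma 3, the property that such a system has only constant solutions is an analytic rank condition on $(a,c)$. It therefore suffices to meet it for each pair $(l,\mathcal G)$ separately.

Fix this pair. Set $a_j=1+b_j$ with $b_l=0$. Let $\partial\xi$ denote $\xi^+-\xi$ in discrete time and $\dot\xi$ in continuous time. With $\xi_j=Y_{jl}$, the system is
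$$\xi_j\in\mathcal W(b_j)\ \ (j\in\mathcal G),\qquad \sum_{j\in\mathcal G}c_j\xi_j\in V,\tag{10}$$
where $\mathcal W(b)=\{\xi:\partial\xi-b\xi\in V\}$.

The space $\mathcal W(b)$ is finite-dimensional and contains the constants. In discrete time it has dimension $m+1$ if $\prod_t(1+b(t))\ne1$, because $\partial-b$ is then invertible. It also has dimension $m+1$ if $b=0$. In that case the kernel of $\partial$ has dimension one, and its range meets $V$ in dimension $m$.

Treat the indices of $\mathcal G$ in turn, beginning with $l$ if $l\in\mathcal G$. For that index, let $c_l$ be given by Lemma 4 with $U=\mathcal W(0)$. For every other index $j$, put $c_j=1$ and
$$U_j=V+\sum_{i\text{ before }j}c_i\mathcal W(b_i).$$
In continuous time, keep only the Lipschitz elements of this space. In discrete time, each summand adds at most $m$ dimensions because $c_i\in V$. So $\dim U_j\le\nu m+1$. In both cases Lemma 4 applies and gives some $\alpha$.

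For large $\mu$, the map $\xi\mapsto\mu^{-1}\partial\xi-\alpha\xi \bmod V$ is injective on $U_j/\mathbb R$. Set $b_j=\mu\alpha$. Then $\mathcal W(b_j)\cap U_j$ consists of the constants. In discrete time, a large $\mu$ also ensures $\prod_t(1+b_j(t))\neq1$.

Now take a solution of (10). If the last index $j$ differs from $l$, then $\xi_j\in\mathcal W(b_j)\cap U_j$. So $\xi_j$ is constant and can be dropped from the sum. Continue backwards. If $l\in\mathcal G$, the remaining condition is $c_l\xi_l\in V$, which makes $\xi_l$ constant as well. ∎

**Remark 1.** The exceptional set in Theorem 1 depends on $p$. In discrete time, neither the order of the values nor their repetitions enter the hypothesis.

## V. Identifiability with Unmeasured Scheduling

This section is in discrete time. For $m<nk$, define
$$\kappa=\frac{n^2}{nk-m},\qquad L=\max(\nu,\lceil\kappa\rceil),$$
$$P_-=m(\kappa+1)+1,\qquad P_+=(m+1)(L+1)+1.$$

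Let $\mathcal D=\operatorname{span}\{M_1,\dots,M_m\}$ and $\mathcal A=M_0+\mathcal D$. Let $\pi:\mathbb M\to\mathbb M/\mathcal D$ be the quotient map. For $M\in\mathcal M$, these objects depend only on $M$. Differentiating (2) shows two facts about the tangent space of $\mathcal M$.

- **(T1)** For every tangent vector, $\pi\,\delta M(t)$ is an affine function of $p(t)$.
- **(T2)** Every variation supported at one instant, with its value in $\mathcal D$, is tangent.

### A. The linearized problem

Near a time-invariant model, the linearized problem is a multichannel blind deconvolution problem, as in [12]. It is handled here with a matrix pencil.

Say that a pair of linear maps $E,F:\mathbb R^a\to\mathbb R^b$ is *$L$-injective* if the equations
$$E\xi_{j+1}=F\xi_j,\qquad j=0,\dots,L-1,$$
imply $\xi_0=\dots=\xi_L=0$. The covering argument in the next proof is related to the theory of generic binary forms [17].

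**Lemma 5.** *Suppose $(E,F)$ is $L$-injective and $(b-a-1)L\ge a\ge1$. Then there is a nonzero $v\in\mathbb R^b$ such that the induced pair of maps into $\mathbb R^b/\mathbb Rv$ is $L$-injective.*

*Proof.* Testing with $\xi_j=z^j\xi$, and with sequences supported at $j=L$, shows that $E$ and all $zE-F$ with $z\in\mathbb C$ are injective. So the Kronecker form [16] consists of $b-a$ blocks of sizes $(\epsilon_i+1)\times\epsilon_i$, with $\epsilon_i\ge0$ and $\sum_i\epsilon_i=a$.

In a block with $\epsilon_i=\epsilon$, the equation $E\xi_{j+1}-F\xi_j=s_jv$ reads
$$\xi^h_{j+1}-\xi^{h+1}_j=s_jv^h,\qquad h=0,\dots,\epsilon.\tag{11}$$
Superscripts denote components, and $\xi^0=\xi^{\epsilon+1}=0$. If $\epsilon>L$, then setting $\xi_j^h=1$ for $j+h=L+1$ and zero otherwise solves (11) with $s=0$. Hence every $\epsilon_i\le L$.

For $\epsilon\le c\le L-1$, sum (11) over $j+h=c$. The left side telescopes, which gives $\sum_hs_{c-h}v^h=0$.

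Choose the $i$th block of $v$ to be the unit vector in position $h_i$. Then
$$s_j=0\qquad\text{for }\ \epsilon_i-h_i\le j\le L-1-h_i.$$
This is an interval of $L-\epsilon_i$ integers, and $h_i\in\{0,\dots,\epsilon_i\}$ can place it anywhere in $\{0,\dots,L-1\}$. The lengths add up to $(b-a)L-a\ge L$, so the intervals can be made to cover this set. Then $s=0$, and $L$-injectivity gives $\xi=0$. ∎

The next lemma shows that the linearized problem stays uniquely solvable when one instant is left out.

**Lemma 6.** *Let $m<nk$ and $P\ge P_+$. For almost every $(\theta,p)$ and every instant $\tau$, the following hold.*

1. *The points $p(t)$, $t\ne\tau$, affinely span $\mathbb R^m$.*
2. *If $\pi(Y\diamond M)(t)$ is an affine function of $p(t)$ for $t\ne\tau$, then $Y$ is constant.*

*Proof.* By symmetry, take $\tau=0$. Consider the set where part 1 holds and $M_1,\dots,M_m$ are independent. On this set, part 2 is the injectivity of a linear map on the functions $Y$ modulo constants. The map is rational in $(\theta,p)$ when the quotients are represented by orthogonal projections. So one example suffices.

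*Choice of $p$.* Let $p(i(L+1))$ be the $i$th unit vector for $i=1,\dots,m$, and let $p$ vanish elsewhere in the period. Since $P\ge P_+$, the vectors
$$(1,p(t),\dots,p(t+L)),\qquad 1\le t\le P-1-L,\tag{12}$$
include each single pulse in each position, as well as a window with no pulse. So they span $\mathbb R^{m(L+1)+1}$. Part 1 also holds.

*Choice of $M_0$ and $\mathcal D$.* Put $EY=(YA_0,YB_0,0)$ and $FY=(A_0Y,0,C_0Y)$, so that
$$(Y\diamond M_0)(t)=EY(t+1)-FY(t).$$
Let $A_0$ be invertible. The equations $EY_{j+1}=FY_j$ for $0\le j<L$ give $Y_j=A_0^jY_0A_0^{-j}$ and
$$C_0A_0^jY_0=0,\qquad Y_0A_0^{-j-1}B_0=0,\qquad 0\le j<L.$$
Because $L\ge\nu$, one can choose $M_0$ so that its $L$-step observability or reachability matrix has rank $n$. Then $(E,F)$ is $L$-injective.

Since $(nk-m)L\ge n^2$, Lemma 5 can be applied $m$ times, starting from $a=n^2$ and $b=d$. This gives an $m$-dimensional space $\mathcal D$ for which $(\pi E,\pi F)$ is $L$-injective.

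*The time-invariant limit.* Suppose
$$\pi EY(t+1)-\pi FY(t)=h+Hp(t),\qquad 1\le t\le P-1.\tag{13}$$
By $L$-injectivity, $Y(t)$ is a fixed linear function of $L$ consecutive right-hand sides. So there are a matrix $G$ and linear maps $G_j$ with
$$Y(t)=G+\sum_{j=0}^{L-1}G_jp(t+j),\qquad 1\le t\le P-L.$$
Substitute this into (13). The vectors (12) span, so coefficients can be compared:
$$\pi EG_{L-1}=0,\qquad \pi EG_{j-1}=\pi FG_j\ \ (0<j<L),$$
$$H=-\pi FG_0,\qquad h=\pi(E-F)G.$$
Since $\pi E$ is injective, all $G_j$ vanish, and so does $H$. Thus $Y-G$ solves the homogeneous form of (13), and $Y\equiv G$.

Finally, take $\theta=(M_0,\varepsilon M_1,\dots,\varepsilon M_m)$, where $M_1,\dots,M_m$ is a basis of $\mathcal D$. The map $\pi$ is the same for all $\varepsilon\ne0$. As $\varepsilon\to0$, the linear map in part 2 tends to the one just shown to be injective. So a small $\varepsilon\ne0$ gives the example. ∎

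### B. Symmetries of the affine subspace

Let pairs of invertible matrices act on $\mathbb M$ by
$$(Z,W)(A,B,C)=(ZAW^{-1},\,ZB,\,CW^{-1}).$$

**Lemma 7.** *Let $m<nk$. For almost every $\theta$ the following holds. Suppose $X(0)=I$, and some affine subspace $\mathcal A'$ satisfies $(X(t+1),X(t))\mathcal A'=\mathcal A$ for all $t$. Then $X\equiv I$.*

*Proof.* Let $\Gamma$ be the algebraic group of pairs that map $\mathcal A$ onto itself. An element $(Z,W)$ of its Lie algebra satisfies
$$(ZA_i-A_iW,\;ZB_i,\;-C_iW)\in\mathcal D,\qquad i=0,\dots,m.\tag{14}$$

The first step is an example in which (14) forces $Z=W=0$. Take
$$M_0=(I,0,0),\qquad A_1=\operatorname{diag}(1,\dots,n),\qquad A_i=0\ \ (i\ge2).$$
Choose $(B_i,C_i)\in\mathbb R^{nk}$ generically for $i\ge1$. These $m$ vectors are independent, so the case $i=0$ gives $Z=W$.

The case $i=1$ gives $ZA_1-A_1Z=cA_1$, where $c$ is the coefficient of $M_1$. The diagonal entries show $c=0$, so $Z$ is diagonal. If $m=1$, it follows that $ZB_1=0$, and so $Z=0$.

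If $m>1$, the cases $i\ge2$ show that the diagonal map $(B,C)\mapsto(ZB,-CZ)$ preserves a generic subspace of dimension $m-1$. That subspace is the graph of a matrix with no zero entries. A diagonal map that preserves such a graph is scalar. Hence $Z=-Z=0$.

It follows that, for almost every $\theta$, the group $\Gamma$ has trivial Lie algebra and is finite. Let $\Gamma_1$ and $\Gamma_2$ be its projections to the two factors. Replacing $\theta$ by $(Q,I)\theta$ replaces $\Gamma_1$ by $Q\Gamma_1Q^{-1}$ and leaves $\Gamma_2$ unchanged. For nonscalar $Z$ and any $W$, the equation $QZ=WQ$ holds only on a null set of matrices $Q$. By Fubini's theorem,
$$\Gamma_1\cap\Gamma_2\subset\{\pm I\}\quad\text{for almost every }\theta.$$
The three pairs $(\pm I,\pm I)\ne(I,I)$ act on $\mathbb M$ as nonscalar maps. So they do not preserve a generic $\mathcal D$, and for almost every $\theta$ they lie outside $\Gamma$.

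Now let $X$ be as in the statement. Then
$$\gamma_t=\big(X(t+1)X(1)^{-1},\;X(t)\big)\in\Gamma\quad\text{for all }t.$$
Every $X(t)$ thus lies in the group $\Gamma_2$, and so $X(t+1)X(1)^{-1}\in\Gamma_1\cap\Gamma_2$. Taking $t=-1$ gives $X(1)=\pm I$, and then every $X(t)=\pm I$. Hence $\gamma_t=(I,I)$ and $X(t)=I$. ∎

### C. The threshold

**Theorem 2.** *Consider (1) and (2) in discrete time with unmeasured scheduling of period $P\ge2$.*

1. *If $m\ge n(n_u+n_y)$, almost no pair $(\theta,p)$ is blindly identifiable, whatever the period.*
2. *If $m<n(n_u+n_y)$, almost every pair is blindly identifiable when $P\ge P_+$, and almost no pair is when $P<P_-$. Moreover, $P_+\le4P_-$.*

*Proof.* The negative statements are Lemma 2. Since $n/\max(n_u,n_y)\le2n/k\le2\kappa$, we have $L\le2\kappa+1$. Therefore
$$P_+\le2m(2\kappa+2)+1\le4P_-.$$

Let $m<nk$ and $P\ge P_+$. Call $M\in\mathcal M$ *regular* if it satisfies the conclusions of Lemmas 1, 6 and 7. This is a semialgebraic property of $M$, and it holds for almost every $(\theta,p)$.

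Let $\mathcal Z$ be the semialgebraic set of triples $(M,M',X)$ such that:

- $M$ is regular;
- the values of $M'$ span an affine subspace of dimension at most $m$;
- $M=X\cdot M'$, with $X(0)=I$ and $X\not\equiv I$.

Every regular $M$ that is not blindly identifiable is the first component of such a triple. It therefore suffices to prove $\dim\mathcal Z<\dim\mathcal M$. Suppose instead that $\mathcal Z$ contains a manifold $\mathcal S$ with $\dim\mathcal S\ge\dim\mathcal M$.

Take a tangent vector to $\mathcal S$ with $\delta M'(t)=0$ for all $t\ne\tau$. By (4), $\delta M=Y\diamond M$ at these instants. Fact (T1), Lemma 6 and $Y(0)=0$ give $Y=0$. So $\delta X=0$, and $\delta M(t)=0$ for $t\ne\tau$.

The affine function in (T1) then vanishes at points that affinely span $\mathbb R^m$. Hence it vanishes at $p(\tau)$ too, and (4) gives
$$\delta M(\tau)=\big(X(\tau+1),X(\tau)\big)\,\delta M'(\tau)\in\mathcal D.\tag{15}$$

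The case $\delta M'=0$ shows that the projection of $\mathcal S$ to $M'$ is an immersion. Its image has dimension at least $\dim\mathcal M$, so it contains a point $M'\in\mathcal M$. Near the corresponding point of $\mathcal S$, the projection takes values in $\mathcal M$. Its differential there is therefore onto the tangent space of $\mathcal M$.

Let $\mathcal A'$ be the affine span of the values of $M'$, with direction space $\mathcal D'$. By (T2), the value $\delta M'(\tau)$ in (15) can be any element of $\mathcal D'$, for any $\tau$. So $(X(\tau+1),X(\tau))$ maps $\mathcal D'$ onto $\mathcal D$. It also maps $M'(\tau)$ to $M(\tau)$, and hence $\mathcal A'$ onto $\mathcal A$. Lemma 7 gives $X\equiv I$, a contradiction. ∎

**Remark 2.** If $n\min(n_u,n_y)\le m<nk$, then $L=\lceil\kappa\rceil$. In this range $P_+/P_-\to1$ as $m$ and $\kappa$ both tend to infinity.

## VI. Estimator & Consistency Analysis

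In discrete time, the theorems turn any consistent LTP method into an LPV method. Let $\mathcal K$ be a compact set of candidates. These are models $\theta$ if $p$ is measured, and pairs $(\theta,p)$ if it is not.

**Algorithm 1** (LPV estimation from one LTP model)

1. Compute estimates $\hat g^t_r$ of the periodic impulse response for $r\le2nP$. The scheduling signal is not used in this step.
2. Return a candidate in $\mathcal K$ whose response minimizes $\sum_{t=0}^{P-1}\sum_{r=1}^{2nP}\|\hat g_r^t-g_r^t\|_F^2$.

**Corollary 1.** *Suppose the true candidate lies in $\mathcal K$ and is identifiable in the relevant sense. Suppose the estimates in step 1 converge to the true response with probability one. Then, with probability one, the distance from the output of Algorithm 1 to the set of candidates equivalent to the true one tends to zero. Equivalence is understood as in Section II.*

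*Proof.* The cost of the true candidate tends to zero, so the minimal cost does too. By continuity, every limit point of the estimates matches the true response for $r\le2nP$, and hence for all $r$. It is therefore equivalent to the true candidate. Compactness of $\mathcal K$ gives the claim. ∎

For stable systems, the method of [1] is one choice for step 1, under the input and noise assumptions made there. Step 2 is nonconvex, and no bound on its complexity is claimed.

## VII. Examples

**Example 1 (finitely many harmonics).** Let $p$ consist of $\cos j\omega t$ and $\sin j\omega t$ for $j=1,\dots,K$. Derivatives and shifts of this signal produce no new functions. Nevertheless, Theorem 1 applies. Almost every continuous-time LTP realization with $K$ harmonics is the only such realization of its order and response, up to a constant similarity. This holds for all $n$ and $K$.

In discrete time with $\omega=2\pi/P$, the same is true when $P\ge2K(\nu+1)+1$. The values are in general position because a nonzero trigonometric polynomial of degree $K$ has at most $2K$ zeros per period.

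**Example 2 (moving and frozen scheduling).** Let $m=n_u=n_y=1$ in continuous time. Any bounded signal that is not almost everywhere constant identifies almost every model, on an arbitrarily short interval. All constant signals together do not. Indeed, as observed for bilinear systems in [7], the transposed model $(A_i^\top,C_i^\top,B_i^\top)$ has the same frozen transfer functions. It is not similar to the original when $C_0B_1\ne C_1B_0$.

**Example 3 (switched systems).** Let $p$ collect the indicators of all but one mode of a continuous-time switched system. By Theorem 1, it generically suffices to visit each mode once, for any positive time.

**Example 4 (hidden variables in a scalar response).** Let $n_u=n_y=1$ in discrete time. By Theorem 2, a generic model of order $n$ with a long enough period reveals up to $2n-1$ generic unmeasured scheduling variables, and no more. For $m\le n$, every period $P\ge(m+1)(n+1)+1$ suffices.

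**Example 5 (exceptional models).** The words "almost every" in Theorem 1 cannot be replaced by "every minimal". In continuous time, take $p=(\cos t,\sin t)$, and let $J$ be the rotation of the plane by a right angle. The realizations
$$(-I,\;I,\;I)\qquad\text{and}\qquad(-I+J,\;e^{Jt},\;e^{-Jt})$$
are both minimal and affine in $p$, and they have the same response. They are not related by a constant similarity.

## VIII. Conclusions

For generic affine models of known dimensions, one LTP model can determine the whole LPV system. With measured scheduling in continuous time, linear independence of the scheduling functions and the constant is the exact condition. With unmeasured generic scheduling in discrete time and a long enough period, the exact condition is $m<n(n_u+n_y)$.

Several questions remain open. The shortest discrete-time periods are determined only up to constant factors, and unmeasured scheduling in continuous time is not treated. Structured models may lie in the exceptional sets. This includes linearizations along limit cycles, where the scheduling signal is tied to the model parameters. The conditioning of the recovery and efficient algorithms for it also need further study.
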